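\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}

\def\ed#1{{\mathbf 1}_{\{#1\}}}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\R{{\mathbb R}}
\def\TT{{\mathcal T}}
\def\UU{{\mathcal U}}
\def\Var{\mathrm{Var}\,}
\def\eps{\varepsilon}
\def\be{{\mathbf e}}

\title{Minimax estimation for the multinomial assignment process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We estimate the optimal assignment value of an unknown probability law on a large $n\times n$ table from $m$ independent observations. Uniformly consistent estimation is possible if and only if $m\gg n/\log n$, but the risk decays very slowly. For $m\le n$ the minimax risk lies between two negative powers of $\log(e+m\log n/n)$. For $m\ge n$ the normalized maximum of the multinomial assignment process is minimax up to a power of $\log\log n$, so the logarithmic gain known for separable functionals does not occur. For laws with atoms at most $\eta/n$, in explicit ranges of $m$ and $\eta$, the exact order of the risk is $\eta\log(1/\eta)/\log\log n$.
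\end{abstract}

\section{Introduction and main results}

\subsection{Estimation of the optimal assignment}

For an $n\times n$ matrix $a=(a_{ij})$ with non-negative entries put
\[
   M(a):=\max_\sigma \sum_{i=1}^n a_{i\sigma(i)},
\]
where $\sigma$ runs over the permutations of $[1..n]:=\{1,\dots,n\}$. The \textit{random assignment problem} concerns this quantity, or the corresponding minimum, for random matrices. For i.i.d.\ entries see, for instance, the $\zeta(2)$ theorem of Aldous \cite{Aldous} and the central limit theorem of Mordant \cite{Mordant}. Lifshits and Mordant \cite{LM} considered the multinomial matrix $X$ obtained by throwing $m$ independent particles uniformly into the $n^2$ cells. They found the asymptotics of $\E M(X)$ in several zones of $(n,m)$.

In statistical applications the law $P=(p_{ij})$ of a particle is unknown, and $M(X)/m$ is the plug-in estimator of $M(P)$. From this point of view, \cite{LM} describes its bias at the uniform law. The bias can be as large as possible: $M(P)=1/n$, whereas $\E M(X)/m\to1$ if $1\ll m\ll n$. We ask how much of it can be removed. Our object is the minimax risk
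\[
   R(n,m):=\inf_{\widehat M}\ \sup_P\ \E\,\big|\widehat M-M(P)\big|,
\]
where $P$ runs over all laws on $[1..n]^2$ and $\widehat M$ over all estimators based on $m$ independent particles with law $P$.

The corresponding question is well understood for many \textit{separable} functionals, that is, sums of terms each involving one or two probabilities. Valiant and Valiant \cite{VV} found that on $n$ points the entropy and similar quantities can be estimated from a sample of order $n/\log n$. Sharp rates are due to Jiao et al.\ \cite{JVHW} and Wu and Yang \cite{WY}. The rule emerging from these works is that the best estimator with $m$ observations performs like the plug-in estimator with $m\log m$ observations. For example, the minimax risk for the $L_1$-distance has order $\sqrt{n/(m\log n)}$ when $m\ge n/\log n$ and $\log m\asymp\log n$, see \cite{JHW}. Estimating that distance is essentially a special case of our problem, in which $P$ charges two cells per row and at most one per column.

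The functional $M$ is not separable, and the closest earlier results concern unweighted graphs. Kapralov et al.\ \cite{KMNT} showed that the matching number of a graph with $N$ edges can be approximated within a constant factor from $N$ random edges, and that $N^{1-o(1)}$ of them are needed. For graphs of degree at most $d$, Behnezhad, Roghani and Rubinstein \cite{BRR} proved, in a range of $d$, that accuracy $\eps n$ requires $d^{\,\Omega(1/\eps)}$ adjacency queries. A matching upper bound for bipartite graphs is due to Cohen and Roghani \cite{CR}.

We show that the threshold $n/\log n$ persists for $M(P)$, while the rule ``$m\mapsto m\log m$'' fails. The possible gain over the plug-in estimator for $m\ge n$ is at most a power of $\log\log n$, and at $m=n$ a gain of this kind is attained.

\subsection{A motivating example}

The transmission problem proposed in \cite{LM} leads directly to $R(n,m)$. A word $U$ of length $m$ over an alphabet of $n$ letters goes through an unknown coding and a noisy channel, and a word $V$ comes out. Suppose that the pairs $(U_k,V_k)$ are i.i.d.\ with law $P$, and let $X$ count them. The smallest Hamming distance between $V$ and a recoded version of $U$ is $m-M(X)$. The quantity describing the channel itself is its error rate under the best coding,
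\[
   \min_\sigma \P\big(\sigma(U_1)\ne V_1\big)=1-M(P).
\]
Thus $R(n,m)$ is the accuracy with which the noise level can be measured when the coding is unknown. If $U_k$ and $V_k$ are the labels given to a random object by two clusterings, the same quantity is their misclassification error distance, see \cite{Chacon}.

\subsection{Results}

Below $c$ and $C$ denote positive absolute constants that may change from line to line. All theorems hold for $n$ larger than an absolute constant. We begin with the largest samples.

\subsubsection*{Long words}

For $m\ge n$ the maximum of the assignment process is nearly the best estimator.

\begin{thm}\label{t:long}
For all $m\ge n$,
\[
   \frac{c}{(\log\log n)^{7}}\sqrt{\frac nm}\ \le\ R(n,m)\ \le\
   \sup_P \E\left|\frac{M(X)}m-M(P)\right|\ \le\ \sqrt{\frac nm}.
\]
\end{thm}

\subsubsection*{Short words}

For $m\ll n$ the plug-in estimator is useless, but other estimators still work. The risk is governed by
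\[
   \ell=\ell(n,m):=\log\left(e+\frac{m\log n}{n}\right).
\]

\begin{thm}\label{t:short}
For all $1\le m\le n$,
\[
   c\,\ell^{-7}\ \le\ R(n,m)\ \le\ C\,\ell^{-1/2}.
\]
\end{thm}

Since $R(n,m)$ is non-increasing in $m$, it follows that, as $n\to\infty$,
\[
   R(n,m)\to0 \quad\Longleftrightarrow\quad \frac{m\log n}{n}\to\infty .
\]
Also, $R(n,n)$ lies between two negative powers of $\log\log n$.

\begin{rem}{\rm
Let $m(n,\eps)$ be the least $m$ with $R(n,m)\le\eps$. For each sufficiently small fixed $\eps$ and all large $n$, Theorem \ref{t:short} gives
\[
   \exp\big(c\,\eps^{-1/7}\big)\,\frac n{\log n}\ \le\ m(n,\eps)\ \le\
   \exp\big(C\eps^{-2}\big)\,\frac n{\log n}.
\]
For the $L_1$-distance the corresponding factor is only of order $\eps^{-2}$.
}\end{rem}

\subsubsection*{Laws with small atoms}

Let $R_\eta(n,m)$ be the minimax risk over the laws satisfying $p_{ij}\le\eta/n$ for all $i,j$. For a uniform input, this means that no transition of the channel has probability above $\eta$. On this class $M(P)\le\eta$, and the order of the risk can be found exactly.

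\begin{thm}\label{t:atoms}
If $n/\sqrt{\log n}\le m\le n$ and $(\log n)^{-1}\le\eta\le(\log\log n)^{-6}$, then
\[
   c\,\frac{\eta\log(1/\eta)}{\log\log n}\ \le\ R_\eta(n,m)\ \le\
   C\,\frac{\eta\log(1/\eta)}{\log\log n}.
\]
\end{thm}

\begin{rem}{\rm
Two questions remain open. We do not determine the correct power of $\ell$ in Theorem \ref{t:short}. We also do not know whether the order $\sqrt{n/m}$ can be improved at all when $m$ is much larger than $n$, say for $m=n^2$.
}\end{rem}

The double logarithm arises as follows. A sparse sample consists essentially of trees with $O(\log n)$ vertices. We construct two random graphs whose matching numbers differ by order $n/h$, although every tree with at most $2^{h-1}$ vertices has exactly the same probability in both. Hiding a long augmenting path among a few decoy vertices is an idea from \cite{BRR}; the exact equality of tree probabilities needs a different construction. Moment matching and polynomial approximation are used as in \cite{LNS,CL,WY}, and the absence of cycles in a sparse sample as in \cite{KKS}. The estimators rest on the Heilmann--Lieb theorem \cite{HL} and on the locality of the power sums of the roots of the matching polynomial, cf.\ \cite{ACFK,PR}.

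\section{Proofs}

A \textit{line} is a row or a column. For a matrix $a$ we write $a_v$ for the sum over a line $v$, in particular $a_{i\cdot}$ and $a_{\cdot j}$, and $|a|$ for the sum of all entries. Sets of cells are identified with $0$--$1$ matrices and with bipartite graphs whose vertices are the lines. Then $M(a)$ is the largest weight of a matching.

\begin{proof}[Proof of Theorem \ref{t:long}]
{\bf Upper bound.} Clearly,
\begin{equation}\label{lip}
   |M(a)-M(a')|\le\sum_i\max_j|a_{ij}-a'_{ij}|.
\end{equation}
Bounding each maximum by the Euclidean norm of the row, we get
\[
   \E|M(X/m)-M(P)|\le\sum_i\sqrt{p_{i\cdot}/m}\le\sqrt{n/m}.
\]

{\bf Tools for the lower bounds.} By a \textit{type model of density $D\ge1$} we mean the following law of a pair of graphs $G\subset H\subset[1..n]^2$. The lines receive independent types, with one law for the rows and another for the columns. Given the types, the cells are treated independently. A cell belongs to $H$ with probability $D/n$. If it does, it belongs to $G$ with a probability depending only on the types of its two lines. Note that $H$ is independent of the types.

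We need two variance bounds. The graph $G$ is a function of $2n$ independent variables: the type of each column, and the type of each row together with the randomization of its cells. Each of them changes $M(G)$ by at most one. By the Efron--Stein inequality,
\begin{equation}\label{var1}
   \Var M(G)\le n.
\end{equation}
Next, given the types and the graphs, attach to the cells independent marks $\xi_e\in[0,K]$ that vanish off $H$ and have one fixed law on $G$ and another on $H\setminus G$. Marks of cells without a common line are independent, and for the other pairs of distinct cells $\E\,\xi_e\xi_{e'}\le K^2D^2/n^2$. Hence
\begin{equation}\label{var2}
   \Var\sum_e\xi_e\le 3K^2D^2n.
\end{equation}

The main construction is contained in the next lemma.

\begin{lem}\label{l:graphs}
Let $h,J\ge2$ be integers. There is $D\in[8,Ch^4J^2]$ such that for every $n\ge D$ there exist type models $\P_0,\P_1$ of density $D$ with the following properties.

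{\rm(a)} $\P_0(F\subset G)=\P_1(F\subset G)$ for every forest $F$ whose components have at most $J^{h-1}$ vertices.

{\rm(b)} $\E_1M(G)-\E_0M(G)\ge n/(10h)$.
\end{lem}

Put $\overline M:=(\E_0M(G)+\E_1M(G))/2$. In all our applications $h,D,K$ are bounded by a fixed power of $\log n$. By \eqref{var1} and \eqref{var2}, for $\iota=0,1$, with $\P_\iota$-probability $1-o(1)$,
\begin{equation}\label{conc}
   (2\iota-1)\big(M(G)-\overline M\big)\ge\frac n{25h},
   \qquad \Big|\sum_e\xi_e-\E\sum_e\xi_e\Big|\le n^{2/3}.
\end{equation}
The last expectation does not depend on $\iota$, by (a) applied to a single cell.

The second lemma turns these models into a bound for the risk.

\begin{lem}\label{l:test}
Let $\P_0,\P_1$ be as in Lemma \ref{l:graphs}, and let $n,m\ge1000$. Let $\lambda$ be a random non-negative square matrix of size at least $n$. Suppose that, given $(G,H)$, its entries are independent and the law of $\lambda_e$ is determined by $e$, $H$ and $\ed{e\in G}$. Given $\lambda$, let $Y_e$ be independent Poisson variables with means $\lambda_e$. Assume that switching $\ed{e\in G}$ changes the law of $Y_e$ by at most $q$ in total variation, where
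\begin{equation}\label{subcrit}
   qD\le 1/8,\qquad (4qD)^{J^{h-1}}\le n^{-2}.
\end{equation}
Assume also that there are numbers $\Delta,S>0$ and functions $\Sigma,\Theta$ of $H$ such that for $\iota=0,1$, with $\P_\iota$-probability at least $0.9$,
\[
   |\lambda|\ge2m,\quad 0<\Sigma\le S,\quad \big||\lambda|-\Sigma\big|\le\Delta,
   \quad (2\iota-1)\big(M(\lambda)-\Theta\big)\ge2\Delta .
\]
Then every estimator based on $m$ particles has risk at least $\Delta/(4S)$ at some possible value of $P=\lambda/|\lambda|$.
\end{lem}

{\bf Lower bound.} Since $R$ is non-decreasing in its first argument, it suffices to bound $R(2n,m)$ from below for $m\ge n$. Take $J=2$ and the least $h$ with $2^{h-1}\ge2\log_2n$. Then $h\le C\log\log n$ and $D\le Ch^4$. Put
\[
   b:=\frac{2m}{Dn},\qquad \alpha:=\frac{\sqrt b}{8D}\le b.
\]
Define a $2n\times2n$ matrix by
\[
   \lambda_e:=2b\,\ed{e\in H}+\alpha\,\ed{e\in G}\quad\text{on }[1..n]^2,
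   \qquad \lambda_{i,n+i}=\lambda_{n+i,i}:=b\quad(i\le n),
\]
with zeros elsewhere. The weight of a matching made of non-zero cells is $b$ times the number of covered lines of the original table, plus $\alpha$ times the number of its cells in $G$. The additional cells allow us to cover all these lines. Therefore
\[
   M(\lambda)=2nb+\alpha M(G),\qquad |\lambda|=2nb+2b|H|+\alpha|G|.
\]
The total variation distance between Poisson laws with means $x,x'$ is at most $|\sqrt x-\sqrt{x'}|$. So we may take $q=1/(8D)$, and \eqref{subcrit} holds. Let
\[
   \Theta:=2nb+\alpha\overline M,\qquad \Sigma:=2nb+2b|H|+\alpha\,\E|G|,
   \qquad \Delta:=\frac{\alpha n}{100h}.
\]
With probability $1-o(1)$ we have $Dn/2\le|H|\le2Dn$, whence $|\lambda|\ge2m$ and $\Sigma\le S:=14m$. The other assumptions of Lemma \ref{l:test} follow from \eqref{conc}. We obtain
\[
   R(2n,m)\ge\frac{c\,\alpha n}{hm}\ge\frac c{hD^{3/2}}\sqrt{\frac nm}
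   \ge\frac c{h^7}\sqrt{\frac nm}.
\]
It remains to prove the two lemmas.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:graphs}]
We use the following one-dimensional fact, proved afterwards.

\begin{lem}\label{l:moments}
There is an absolute constant $C_0\ge1$ with the following property. Let $J\ge2$ be an integer, $0<\gamma\le1/2$ and $A:=C_0/\gamma$. Then there are probability measures $\nu_\iota$ on $\{\iota\}\cup[A,AJ^2]$, $\iota=0,1$, with $\nu_\iota\{\iota\}\ge1-\gamma$, with equal moments up to order $J$, and with mean at most $C_0$.
\end{lem}

{\bf The construction.} Put $Q:=2h+2$ and apply Lemma \ref{l:moments} with $\gamma:=1/(16Q^2)$. Let
\[
   \delta:=\frac1{AJ^2},\qquad D:=\frac{16Q^2}\delta=256\,C_0Q^4J^2.
\]
The type of a row is uniform on $[1..Q]$. The type of a column is a vector $a\in[0,1]^Q$. A cell of $H$ with types $(s,a)$ belongs to $G$ with probability $a_s$. It remains to specify the law of $a$.

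Let $\be_1,\dots,\be_Q$ be the standard basis of $\R^Q$ and let $[\be_s]$ be the unit mass at $\be_s$. For $s\ne t$ let $\mu_\iota^{st}$ be the law of
\begin{equation}\label{segment}
   (1-\delta x)\,\be_s+\delta x\,\be_t,\qquad x\sim\nu_\iota .
\end{equation}
Consider the directed path $\Gamma_1:=\{(s,s+1):1\le s<Q\}$, and let $\Gamma_0$ be $\Gamma_1$ without its middle edge $(h+1,h+2)$. Put $\kappa_1:=3$, $\kappa_Q:=1$, and $\kappa_s:=2$ otherwise. For $\Gamma\subset\Gamma_1$ write $\Gamma(s,t):=\ed{(s,t)\in\Gamma}$ and define
\[
   \Lambda_\Gamma^s:=\kappa_s[\be_s]+\sum_{t\ne s}\big(\mu^{st}_{\Gamma(s,t)}-[\be_s]\big),
   \qquad \Lambda_\Gamma:=\frac1{2Q}\sum_{s=1}^Q\Lambda_\Gamma^s .
\]
We have
\begin{equation}\label{home}
   \Lambda^s_\Gamma\{\be_s\}\ge\kappa_s-\ed{s<Q}-Q\gamma>0.
\end{equation}
Thus $\Lambda_\Gamma^s$ is a positive measure of mass $\kappa_s$, and $\Lambda_\Gamma$ is a probability measure. Under $\P_\iota$ the column types have law $\Lambda_{\Gamma_\iota}$.

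Informally, the rows of type $1$ have too many columns attached to them, and those of type $Q$ have too few. The surplus can be passed along the edges of $\Gamma$, and hardly at all between other pairs of types.
\medskip

{\bf Property (a).} For a tree $T$ rooted at a row, let $f_T(s)$ be the probability that $T\subset G$, given that $T\subset H$ and that the root has type $s$. Put $I_d:=\{d+1,\dots,Q-d\}$. We claim the following.

\smallskip
\textit{If $1\le d\le h$ and $T$ has at most $J^{d-1}$ vertices, then $f_T$ is the same under $\P_0$ and $\P_1$ and is constant on $I_d$.}
\smallskip

We use induction on the size of $T$, for all $d$ at once. For a single vertex $f_T=1$. If the root has degree at least two, $f_T$ is a product of such functions for smaller trees.

Suppose that the root has degree one, so that $d\ge2$. Removing the root and its neighbor leaves trees $T_1,\dots,T_r$, $r\ge0$, rooted at rows. Under $\P_\iota$,
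\begin{equation}\label{message}
   f_T(s)=Q^{-r}\int a_s\prod_{i=1}^r\langle a,f_{T_i}\rangle\,\Lambda_{\Gamma_\iota}(da),
\end{equation}
where
\begin{equation}\label{split}
   \Lambda_{\Gamma_\iota}=\Lambda_\emptyset+\frac1{2Q}\sum_{(t,t')\in\Gamma_\iota}
   \big(\mu_1^{tt'}-\mu_0^{tt'}\big).
\end{equation}
By induction, the functions $f_{T_i}$ do not depend on $\iota$ and are constant on $I_d$. At most $J-1$ of the trees $T_i$ have more than $J^{d-2}$ vertices. Hence all but at most $J-1$ of these functions are constant on the larger set $I_{d-1}$.

Let $t,t'\in I_{d-1}$. On the segment \eqref{segment} joining $\be_t$ and $\be_{t'}$, the integrand in \eqref{message} is then a polynomial in $x$ of degree at most $J$. Since the moments of $\nu_0$ and $\nu_1$ agree, the term $(t,t')$ of \eqref{split} contributes zero, for every $s$. This applies to the middle edge, so $f_T$ does not depend on $\iota$.

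Now let $s\in I_d$. An edge of the path containing $s$ has both ends in $I_{d-1}$ and contributes zero. On the segments of the other edges $a_s=0$. So only $\Lambda_\emptyset$ contributes to $f_T(s)$. Both $\Lambda_\emptyset$ and the functions $f_{T_i}$ are invariant under permutations of $I_d$. Hence $f_T$ is constant on $I_d$, and the claim is proved.

Take $d=h$ and average over the type of the root. This gives (a) for trees, and the probability for a forest is the product over its components.
\medskip

{\bf Property (b).} Let $I:=[1..h+1]$. No edge of $\Gamma_0$ leaves $I$, and $\sum_{s\in I}\kappa_s=Q+1$. So under $\P_0$ the type of a column is supported in $I$ with probability at least $(Q+1-\gamma Q^2/4)/(2Q)$. The other columns, together with the rows whose types are in $I$, cover all cells of $G$. Therefore
\[
   \E_0M(G)\le n-\frac{63\,n}{128\,Q}.
\]

Under $\P_1$, assign to $s$ the columns of type $\be_s$ and, if $s>1$, those of type $(1-\delta)\be_{s-1}+\delta\be_s$. By \eqref{home}, a column is assigned to $s$ with probability at least
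\[
   \frac{\kappa_s-\ed{s<Q}-Q\gamma+(1-\gamma)\ed{s>1}}{2Q}\ge\frac{1-Q\gamma}Q.
\]
Let $N_s$ be the smaller of the number of these columns and the number of rows of type $s$. Both numbers are binomial, so $\E_1N_s\ge n(1-Q\gamma)/Q-\sqrt n$.

Given the types, the cells between these rows and columns belong to $G$ independently with probabilities at least $D\delta/n$. Match $N_s$ of the rows greedily, one after another. The expected number of failures is at most
\[
   \sum_{j\ge1}(1-D\delta/n)^j\le\frac n{16Q^2}.
\]
Summing over $s$ and using $n\ge256Q^4$, we get
\[
   \E_1M(G)\ge n-\frac n{16Q}-Q\sqrt n-\frac n{16Q}\ge n-\frac{3n}{16Q}.
\]
Since $Q\le3h$, property (b) follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:moments}]
Take the nodes $0$, $2A$ and $Aj^2$, $1\le j\le J$. For polynomials $f$ of degree at most $J$, Lagrange's formula gives
\[
   f(1)=\sum_x l_xf(x),\qquad l_x:=\prod_{y\ne x}\frac{1-y}{x-y},
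\]
where $x,y$ run over the nodes. We have $l_0>0$, and $x|l_x|\le\prod_{y\ne0,x}y/|y-x|$ for $x\ne0$. For $x=Aj^2$ the last product equals
\[
   \frac2{|j^2-2|}\cdot\frac{2\,(J!)^2}{(J-j)!\,(J+j)!}\le\frac4{|j^2-2|}.
\]
For $x=2A$ it is at most $\prod_{j\ge1}j^2/|j^2-2|<\infty$. Thus $\sum_{x\ne0}x|l_x|\le C_0$ for an absolute constant $C_0\ge1$, and so $\sum_{x\ne0}|l_x|\le\gamma$.

Consider the signed measure with mass $1$ at the point $1$ and masses $-l_x$ at the nodes. It annihilates polynomials of degree at most $J$. Its positive and negative parts have equal masses, which are at least one. After normalization they are the required $\nu_1$ and $\nu_0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:test}]
For $e\in H$ write the two possible laws of $Y_e$ as $(1-q)\pi+q\pi_0$ and $(1-q)\pi+q\pi_1$. Call $e$ \textit{exposed} if the second component of the mixture is used. The exposed cells form a graph $H'$ containing each cell independently with probability $qD/n$. The pair $(H,H')$ is independent of the types. Given $(H,H',G)$, the law of $Y$ depends on $G$ only through $G\cap H'$.

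Let $k:=J^{h-1}$. Suppose that $H'$ is a forest whose components have at most $k$ vertices. By Lemma \ref{l:graphs}(a) and inclusion--exclusion, the conditional law of $G\cap H'$ is then the same under $\P_0$ and $\P_1$.

The expected number of cycles in $H'$ is at most $\sum_{j\ge2}(qD)^{2j}<10^{-3}$. There are at most $4^k$ rooted plane trees with $k$ edges, so the expected number of subtrees of $H'$ with $k$ edges is at most $2n(4qD)^k\le2/n$. Hence the two laws of $(H,Y)$ are within $0.01$ in total variation. For every test based on $(H,Y)$ the two error probabilities sum to at least $0.99$.

Suppose that $\widehat M$ has risk below $\Delta/(4S)$ at all values of $P=\lambda/|\lambda|$. If $|Y|\ge m$, put the particles counted by $Y$ in random order and apply $\widehat M$ to the first $m$ of them. Given $\lambda$ and $|Y|$, these are i.i.d.\ with law $P$. Decide for $\P_1$ if $\widehat M\Sigma>\Theta$.

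On the event in the statement, $|M(P)\Sigma-M(\lambda)|\le\Delta$ because $M(P)\le1$. So an error requires $|Y|<m$ or $|\widehat M-M(P)|\ge\Delta/S$. By the Chebyshev and Markov inequalities, each error probability is at most $0.1+2/m+1/4$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:short}]
Put $\tau:=m/n$ and $r:=\tau\log n$, so that $\ell=\log(e+r)$.
\medskip

{\bf Lower bound.} If $r\ge\sqrt{\log n}$, the bound follows from $R(n,m)\ge R(n,n)$ and Theorem \ref{t:long}. By monotonicity in $m$ we may therefore assume that $r_0\le r\le\sqrt{\log n}$, where $r_0$ is a large constant.

Apply Lemma \ref{l:graphs} with $J=2$ and the least $h$ such that $2^{h-1}\ge r^2$. Then $h\le C\ell$. Apply Lemma \ref{l:moments} once more, now with
\[
   \gamma:=\frac{c_1}{hD^2},\qquad A=\frac{C_0}\gamma,\qquad
   J':=\left\lfloor\frac{\log n}{4eAr}\right\rfloor
\]
and with $J'$ in place of $J$. Here $c_1$ is a small constant chosen below, before $r_0$. We have $A\le C(\log r)^9$ and $J'\ge(\log n)^{1/3}$. Draw independent weights $w_e$ with law $\nu_1$ on $G$ and $\nu_0$ on $H\setminus G$. Put $w_e:=0$ off $H$ and $\lambda:=\tau w$.

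The entries of $\lambda$ are at most $b:=\tau A(J')^2\le J'/(4e)$. Expand the Poisson probabilities $e^{-x}x^i/i!$ in powers of $x$. The terms of degree at most $J'$ have the same integrals under both laws of $\lambda_e$. So the two laws of $Y_e$ are at distance at most
\[
   \sum_{j>J'}\frac{(2b)^j}{j!}\le\sum_{j>J'}\Big(\frac{2eb}j\Big)^j\le2^{-J'}=:q.
\]
Since $D\le C(\log\log n)^4$, we have $4qD\le2^{-J'/2}$. Moreover, for large $r_0$,
\[
   2^{h-1}\,\frac{J'}2\ge\frac{r\log n}{16eA}\ge2\log_2n .
\]
Thus \eqref{subcrit} holds.

Call a cell \textit{heavy} if $w_e\ge A$; on the other cells $w_e=\ed{e\in G}$. Let $W$ be the total weight of the heavy cells. Let $W'$ be twice their number plus the weight of those which share a line with another heavy cell. Then
\[
   M(G)+W-W'\le M(w)\le M(G)+W.
\]
For the left inequality, take a maximum matching of $G$, delete its cells in the lines containing heavy cells, and add the isolated heavy cells. Further,
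\[
   \E_\iota W'\le2\gamma Dn+2C_0\gamma D^2n .
\]
If $c_1$ is small, it follows that $W'\le n/(100h)$ with probability at least $0.99$.

The weights are at most $(\log n)^3$, so \eqref{conc} applies to $W$ and to $|w|$. Also, $Dn/2\le\E|w|\le C_0Dn$. Hence Lemma \ref{l:test} applies with
\[
   \Theta:=\tau(\overline M+\E W),\qquad \Sigma=S:=\tau\,\E|w|,\qquad
   \Delta:=\frac{\tau n}{100h}.
\]
It gives $R(n,m)\ge c/(hD)\ge c\,\ell^{-5}$, which suffices.
\medskip

{\bf Upper bound.} For a non-negative matrix $z$ define the matching polynomial
\[
   Z(z):=\sum_{F}\ \prod_{e\in F}z_e,
\]
where $F$ runs over all matchings, including the empty one. By the theorem of Heilmann and Lieb \cite[Section 4]{HL},
\begin{equation}\label{HL}
   Z(\theta z)=\prod_{i=1}^n(1+\theta\rho_i),\qquad
   4\max_v z_v\ge\rho_1\ge\dots\ge\rho_n\ge0 .
\end{equation}
Moreover, if one line of $z$ is replaced by zeros, the new numbers $\rho_i'$ interlace with the old ones: $\rho_1\ge\rho_1'\ge\rho_2\ge\dots\ge\rho_n\ge\rho_n'$.

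We reduce the problem to the following lemma, whose proof is postponed.

\begin{lem}\label{l:logZ}
There is an absolute constant $B_0$ with the following property. Let real numbers $B,N$ satisfy
\[
   B\ge B_0,\qquad B^{14}\le\log N,\qquad B^{14}N/\log N\le m .
\]
Let $g,\chi:[0,\infty)\to[0,1]$ be $B$-Lipschitz functions vanishing on $[B,\infty)$. For a law $P$ put $x:=NP$ and
\[
   z_{ij}:=B\,x_{ij}\,g(x_{ij})\,\chi(x_{i\cdot})\,\chi(x_{\cdot j}).
\]
Then there is a statistic $L$ of $m$ particles such that, for every $P$,
\[
   \P\big(|L-\log Z(z)|>CN/B\big)\le N^{-1/2}.
\]
\end{lem}

Let $\eps:=C_1\ell^{-1/2}$ with a large constant $C_1$, and let $\beta:=1/\eps$. We may assume that $\eps\le1/2$; then $\ell$ is large and $\tau\ge1/\log n$. Put $w:=nP$ and $M_t:=M((w-t)_+)$, where the operation is entrywise. Let $\TT$ be the set of numbers $2^j\eps$, $j\ge0$, smaller than $(\log n)^2$, and let $t_*:=2\max\TT$. The set $\TT$ has at most $C\log\log n$ elements, and
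\begin{equation}\label{telescope}
   0\le M(w)-M_\eps\le\eps n,\qquad M_\eps=M_{t_*}+\sum_{t\in\TT}(M_t-M_{2t}).
\end{equation}

Step 1. We estimate $M_{t_*}$ by substitution. The matrix $\widehat w:=X/\tau$ satisfies $\E\widehat w_e=w_e$ and $\Var\widehat w_e\le w_e\log n$. If $w_e\ge t_*/2$, then $\E|\widehat w_e-w_e|\le w_e\sqrt{2/\log n}$. Otherwise $(\widehat w_e-t_*)_+\le2(\widehat w_e-w_e)^2/t_*$. By \eqref{lip},
\begin{equation}\label{top}
   \E\big|M((\widehat w-t_*)_+)-M_{t_*}\big|\le Cn/\sqrt{\log n}\le\eps n.
\end{equation}

Step 2. Fix $t\in\TT$ and put $x:=w/t$. Let $\psi$ be the continuous function equal to $0$ on $[0,1/2]$, equal to $1$ on $[1,\infty)$, and linear in between. Define
\[
   \zeta^t_e:=\psi(x_e)\exp(\beta(x_e-1)),\qquad n_t:=\#\{e:w_e>t/2\}.
\]
For $j=0,1$, the sum $Z(e^{-j\beta}\zeta^t)$ has at most $2^{n_t}$ non-zero terms. The largest of them equals $\exp(\beta M_{(1+j)t}/t)$. Therefore
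\[
   |M_t-M_{2t}-t\,\Psi(\zeta^t)|\le\eps\,t\,n_t,\qquad\text{where}\quad
   \Psi(z):=\frac1\beta\log\frac{Z(z)}{Z(e^{-\beta}z)}.
\]
These errors sum to at most $4\eps n$, because $\sum_{t\in\TT}t\,n_t\le4|w|=4n$.
\medskip

Step 3. We remove the lines that are too heavy for the scale $t$. By \eqref{HL},
\[
   \Psi(z)=\sum_i f(\rho_i),\qquad f(\rho):=\frac1\beta\log\frac{1+\rho}{1+e^{-\beta}\rho},
\]
and $f$ increases from $0$ to $1$. By interlacing, replacing a line by zeros decreases $\Psi$ by a number in $[0,1]$. So any modification within one line changes $\Psi$ by at most one.

Let $\chi_K(y):=\min\{1,(K+1-y)_+\}$ and
\[
   z^t_{ij}:=\zeta^t_{ij}\,\chi_\beta(x_{ij})\,\chi_\beta(x_{i\cdot})\,\chi_\beta(x_{\cdot j}).
\]
The matrices $z^t$ and $\zeta^t$ differ only within the lines $v$ with $w_v>\beta t$. Hence
\[
   \sum_{t\in\TT}t\,|\Psi(z^t)-\Psi(\zeta^t)|\le\sum_v\frac{2w_v}\beta=4\eps n .
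\]

Step 4. We apply Lemma \ref{l:logZ} with $N:=n/t$, $\chi:=\chi_\beta$,
\[
   B=B_t:=\big(\min\{1,t\tau\}\log N\big)^{1/14},\qquad
   g(y):=\frac{\psi(y)\chi_\beta(y)\exp(\beta(y-1))}{By}.
\]
The two conditions involving $N$ hold by the choice of $B$. Further,
\[
   B_t^{14}\ge\tfrac12\min\{\log n,\,tr\}\ge\eps r/2\ge e^{\ell/2}.
\]
The function $Bg$ and its Lipschitz constant are bounded by $\exp(C\beta^2)=\exp(C\ell/C_1^2)$. So the remaining conditions hold when $C_1$ is large.

The lemma, applied to $g$ and to $e^{-\beta}g$, gives estimators $L_t$ of $\log Z(z^t)$ and $L_t'$ of $\log Z(e^{-\beta}z^t)$. Outside an event of probability at most $n^{-1/3}$,
\[
   \sum_{t\in\TT}t\,\big|\eps(L_t-L_t')-\Psi(z^t)\big|
   \le C\eps n\sum_{t\in\TT}\frac1{B_t}\le C\eps n .
\]
Indeed, the terms with $tr\le\log n$ are dominated by a geometric series, and the others sum to at most $C(\log n)^{-1/14}\log\log n$.

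Finally, let $\widehat M$ be the point of $[0,1]$ nearest to
\[
   \frac1n\Big(M((\widehat w-t_*)_+)+\eps\sum_{t\in\TT}t\,(L_t-L_t')\Big).
\]
By \eqref{telescope}, \eqref{top} and Steps 2--4, its risk is at most $C\eps$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:logZ}]
Let $c_2$ be a small constant; $B_0$ is chosen large after $c_2$. Put
\[
   k:=\lceil B^3\rceil,\qquad d:=\left\lfloor\frac{c_2\log N}k\right\rfloor,\qquad
   s:=\left\lceil\frac{NB^7}{d^2}\right\rceil,\qquad \omega:=\frac sN .
\]
We use $k(3d+4)$ disjoint blocks of $s$ particles each. The assumptions imply
\[
   \omega\le B^{-3},\qquad k(3d+4)\le\log N,\qquad
   m':=k(3d+4)s\le\frac{B^{14}N}{\log N}\le\min\{m,N\}.
\]

Step 1. A set of probability $p$ is missed by a block with probability $y=(1-p)^s$. Write $x=Np$ and let $\phi$ be $g$ or $\chi$. We construct a function $\widetilde\phi(x)$ which is a polynomial in $y$ of degree at most $d+1$, without constant term, such that
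\begin{equation}\label{approx}
   0\le\widetilde\phi\le1,\qquad |\widetilde\phi-\phi|\le CB^{-2},\qquad
   x\,\widetilde\phi(x)\le CB\qquad(0\le x\le N).
\end{equation}

Put $y=\cos^2(\vartheta/2)$, $0\le\vartheta\le\pi$, and extend $\Phi(\vartheta):=\phi(x)$ to an even $2\pi$-periodic function. Note that
\[
   \omega xy\le1-y=\sin^2(\vartheta/2)\le\omega x.
\]
For $x\le B$ this gives $\vartheta\le\vartheta_0:=\pi\sqrt{\omega B}$ and $y\ge1/2$, whence
\[
   \frac{dx}{d\vartheta}=\frac{y^{1/s-1}\sin\vartheta}{2\omega}\le\frac{\vartheta_0}\omega .
\]
Thus $\Phi$ vanishes on $[\vartheta_0,\pi]$ and has Lipschitz constant at most $\pi B^{3/2}\omega^{-1/2}\le\pi dB^{-2}$.

Let $\xi\in[-\pi,\pi]$ be a random variable whose density is the Jackson kernel, an even non-negative trigonometric polynomial of degree at most $d$ for which $\E\xi^2\le C/d^2$. Then $\widetilde\Phi(\vartheta):=\E\,\Phi(\vartheta+\xi)$ is a polynomial in $y$ of degree at most $d$ with values in $[0,1]$. It satisfies
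\[
   |\widetilde\Phi-\Phi|\le CB^{-2},\qquad
   \vartheta^2\,\widetilde\Phi(\vartheta)\le\E(\vartheta_0+|\xi|)^2\le C\omega B .
\]
Put $\widetilde\phi:=y\widetilde\Phi$. Since $(1-y)\Phi\le\omega B$ and $xy\le\vartheta^2/(4\omega)$, we obtain \eqref{approx}. The absolute values of the coefficients of this polynomial in $y$ sum to at most $C^d$, as for any polynomial of degree at most $d+1$ bounded by one on $[0,1]$.

Define $\widetilde z$ like $z$, with $\widetilde g,\widetilde\chi$ in place of $g,\chi$. Since $0\le\partial\log Z/\partial z_e\le1$,
\begin{equation}\label{bias1}
   |\log Z(z)-\log Z(\widetilde z)|\le\sum_e|z_e-\widetilde z_e|\le CN/B.
\end{equation}

Step 2. By \eqref{approx}, the line sums of $\widetilde z$ are at most $CB^2$. So the corresponding numbers $\rho_i$ in \eqref{HL} lie in $[0,\rho_*]$ with $\rho_*:=CB^2$. The polynomial
\[
   U(\rho):=\int_0^\rho\frac1{1+\rho_*}\sum_{j=0}^{k-1}\Big(\frac{\rho_*-u}{1+\rho_*}\Big)^jdu
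\]
has degree $k$, and the absolute values of its coefficients sum to at most $k$. On $[0,\rho_*]$,
\[
   |\log(1+\rho)-U(\rho)|\le\rho\,e^{-k/(1+\rho_*)}\le\rho B^{-2}.
\]
Put $\UU(\widetilde z):=\sum_iU(\rho_i)$. Since $\sum_i\rho_i=|\widetilde z|\le BN$,
\begin{equation}\label{bias2}
   |\log Z(\widetilde z)-\UU(\widetilde z)|\le N/B.
\end{equation}

By \eqref{HL}, $\sum_i\rho_i^j$ is $(-1)^{j-1}j$ times the homogeneous part of degree $j$ of the power series $\log Z$. Hence $\UU$ is a polynomial of degree at most $k$ in the matrix entries, without constant term. To find the coefficient of a monomial, we may set all variables outside its support to zero. This has two consequences.

First, if the support is a disconnected graph, then $Z$ factorizes and the coefficient vanishes. Second, when the remaining variables, at most $k$ in number, are complex of modulus at most $1/(4k)$, we have $|Z-1|<1/2$ and $|\log Z|\le1$. By Cauchy's inequality, all coefficients of $\UU$ are at most $k^2(4k)^k$ in absolute value.
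\medskip

Step 3. A group of $3d+4$ blocks gives an unbiased estimator $\widehat z$ of the matrix $\widetilde z$. The factor $x_{ij}$ is estimated by $\omega^{-1}$ times the count of the cell in the first block. Each of the factors $\widetilde g(x_{ij})$, $\widetilde\chi(x_{i\cdot})$, $\widetilde\chi(x_{\cdot j})$ uses its own $d+1$ blocks: we replace $y^l$ by the indicator that the first $l$ of them miss the cell, the row or the column, respectively.

The $k$ groups give independent copies $\widehat z^{(1)},\dots,\widehat z^{(k)}$. Write each monomial of $\UU$ in a fixed order as $z_{e_1}\cdots z_{e_j}$ and replace it by $\widehat z^{(1)}_{e_1}\cdots\widehat z^{(j)}_{e_j}$. The resulting statistic $L_0$ satisfies $\E L_0=\UU(\widetilde z)$.

Call a line \textit{crowded} if it contains at least $K:=\lceil(\log N)^4\rceil$ of the $m'$ particles. Define $L$ like $L_0$, after replacing the crowded lines of all matrices $\widehat z^{(i)}$ by zeros. As $\widetilde\chi$ has no constant term, $L\ne L_0$ only if some crowded line is missed by some block.

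There are at most $2N$ lines with $sp_v\ge(\log N)^2$, and a given block misses such a line with probability at most $\exp(-(\log N)^2)$. Any other line has $m'p_v\le(\log N)^3$ and is crowded with probability at most $(em'p_v/K)^K\le m'p_v\,e^{1-K}$. Hence
\[
   \P(L\ne L_0)\le\exp\big(-\tfrac12(\log N)^2\big).
\]
On the other hand, $\sum_e|\widehat z^{(i)}_e|\le BNC^{3d}\le N^2$, so $|L|$ and $|L_0|$ are at most $N^{3k}$. Since $k\le2(\log N)^{3/14}$,
\begin{equation}\label{bias3}
   |\E L-\UU(\widetilde z)|\le1.
\end{equation}

Step 4. The non-zero terms of $L$ use only occupied cells in uncrowded lines. These cells form a graph of degree at most $K$. A connected monomial touching a given line can be built from that line by adding one cell at a time. So at most $k(kK)^k$ non-zero terms touch the line. Their absolute values sum to at most
\[
   k(kK)^k\cdot k^2(4k)^k\cdot\big(B\omega^{-1}KC^{3d}\big)^k
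   \le C^{3dk}(\log N)^{Ck}\le N^{1/10},
\]
provided that $c_2$ is small.

Moving one particle changes the truncated matrices within at most four lines, and hence changes $L$ by at most $8N^{1/10}$. The Efron--Stein inequality gives $\Var L\le32N^{6/5}$. Therefore
\[
   \P(|L-\E L|>N/B)\le32B^2N^{-4/5}\le N^{-1/2}.
\]
Together with \eqref{bias1}, \eqref{bias2} and \eqref{bias3}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:atoms}]
{\bf Lower bound.} It suffices to consider $m=n$. Apply Lemma \ref{l:graphs} with $J:=\lceil\eta^{-1/10}\rceil$ and the least $h$ such that $J^{h-1}\ge2\log_2n$. The assumptions on $\eta$ give
\[
   h\le\frac{C\log\log n}{\log(1/\eta)},\qquad
   D\le C(\log\log n)^4\eta^{-1/5}\le C\eta^{-13/15}\le\frac1{8\eta}.
\]
Put $\lambda_e:=2/n+\eta\,\ed{e\in G}$ for all $e\in[1..n]^2$. Then
\[
   M(\lambda)=2+\eta M(G),\qquad |\lambda|=2n+\eta|G|\ge2m,
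\]
and all entries of $\lambda/|\lambda|$ are at most $\eta/n$. Condition \eqref{subcrit} holds with $q=\eta$. By \eqref{conc}, Lemma \ref{l:test} applies with
\[
   \Theta:=2+\eta\overline M,\qquad \Sigma:=\E|\lambda|\le S:=3n,\qquad
   \Delta:=\frac{\eta n}{100h}.
\]
It gives $R_\eta(n,n)\ge c\eta/h$, as required.
\medskip

{\bf Upper bound.} If $\eta\le(\log n)^{-1/200}$, the estimator $0$ suffices, because its risk is at most $\eta$. Otherwise put
\[
   N:=n/\eta,\qquad B:=(\log n)^{1/40},\qquad \beta:=\tfrac12\log B,\qquad K:=\eta^{-2}.
\]
The entries of $x:=NP$ are at most one. With $\chi_K$ as in the proof of Theorem \ref{t:short}, let
\[
   z_{ij}:=\big(e^{\beta x_{ij}}-1\big)\,\chi_K(x_{i\cdot})\,\chi_K(x_{\cdot j}).
\]
Since $z_{ij}\le\beta x_{ij}e^{\beta x_{ij}}$, we have
\[
   Z(z)\le e^{\beta M(x)}\prod_i(1+\beta x_{i\cdot})\le e^{\beta M(x)}(1+\beta/\eta)^n.
\]
At most $2N/K=2\eta n$ lines have $x_v>K$. Delete the cells in these lines from an optimal matching for $x$, and sum over the subsets of what remains. This gives $Z(z)\ge\exp(\beta(M(x)-2\eta n))$. As $\beta\le1/\eta$, we conclude that
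\[
   \left|\frac{\log Z(z)}{\beta N}-M(P)\right|
   \le\frac{\eta\log(1+\beta/\eta)}\beta+2\eta^2\le\frac{C\eta\log(1/\eta)}\beta .
\]

Let $g(y):=(e^{\beta y}-1)/(By)$ on $[0,1]$. Continue it linearly to the value $0$ at $y=2$, and by zero afterwards. All assumptions of Lemma \ref{l:logZ} hold for $g$ and $\chi_K$; in particular, $B^{14}N/\log N\le n/\sqrt{\log n}\le m$. Let $\widehat M$ be the point of $[0,\eta]$ nearest to $L/(\beta N)$. Its risk is at most
\[
   \frac{C\eta\log(1/\eta)}\beta+\frac C{\beta B}+N^{-1/2}.
\]
Since $1/B\le\eta$ and $\beta=\frac1{80}\log\log n$, the theorem follows.
\end{proof}

\end{document}
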